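# THE NUMBER OF PROJECTIONS NEEDED FOR CONVEX FEASIBILITY WHEN THE BREGMAN DISTANCES ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

Let $C_1,\dots,C_I$ be closed convex subsets of $R^J$ with a common point of norm at most $\rho$. Suppose that $C_i$ is accessible only through its Bregman projection $P_i$ with respect to an *unknown* function $f_i$, whose Bregman distance lies between $\frac12\|x-z\|^2$ and $\frac\kappa2\|x-z\|^2$. We count the projections needed, in exact arithmetic, to find $x$ with $\|x-P_ix\|\le\varepsilon$ for all $i$.

For $I\ge2$, $J\ge3$ and $\varepsilon\le\rho/(5\sqrt J)$, this number is
$$\Big(\frac{\kappa+1}{2\sqrt\kappa}\Big)^{J-1},$$
up to a factor polynomial in $I$, $J$ and $\log(\kappa\rho/\varepsilon)$. The upper bound is attained by a deterministic algorithm, and the lower bound holds for randomized ones. For $I\ge 2$ there is a sharp threshold at $\varepsilon_*=\rho(\kappa-1)/(2\sqrt\kappa)$. Above it the number is bounded independently of $J$, and below it the number grows exponentially with $J$.

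If the $f_i$ also have Lipschitz Hessians, with a known bound on the Lipschitz constant, the problem becomes polynomial. The number of projections is then polynomial in $I$, $J$ and the logarithms of the other parameters, even for sets without interior.

## 1. INTRODUCTION

In the *convex feasibility problem* (CFP) we are given closed convex sets $C_1,\dots,C_I$ in $R^J$ and seek a point of their intersection $C$. A differentiable convex function $f$ defines the Bregman distance and the Bregman projection
$$D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle,\qquad P_K^fz=\arg\min_{x\in K}D_f(x,z).$$
Bregman [3] solved the CFP by projecting onto the sets in turn, with one function $f$ for all of them.

A projection is often easier to compute if each set has its own function $f_i$. Write $P_i=P^{f_i}_{C_i}$. Censor and Elfving [6] gave a simultaneous algorithm for this situation. Byrne [4, 5] gave a sequential one, based on a function $h$ with $D_h\ge D_{f_i}$ for all $i$.

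**Algorithm 1.1 Byrne's multidistance successive generalized projection (MSGP) method:** *Given $x^k$ and an index $i=i(k)$, define $x^{k+1}$ by*
$$\nabla h(x^{k+1})=\nabla h(x^k)-\nabla f_i(x^k)+\nabla f_i(P_ix^k).$$

Bregman's method uses only the points returned by the projection routines, while the MSGP also evaluates $\nabla f_i$. Byrne points out that merely composing the $P_i$ can fail. On the other hand, his motivating example, the EMML algorithm, takes weighted means of projections with respect to different distances. Is knowledge of the distances really needed, or would some better way of combining the projected points do?

To make this precise, let $\mathcal F_\kappa$ be the class of differentiable functions on $R^J$ with
$$\tfrac12\|x-z\|^2\le D_f(x,z)\le\tfrac\kappa2\|x-z\|^2\quad\text{for all }x,z .$$
These are super-coercive Bregman-Legendre functions in the sense of [2]. An *instance* consists of closed convex sets $C_i$ with a common point of norm at most $\rho$, and functions $f_i\in\mathcal F_\kappa$.

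An algorithm knows $I,J,\kappa,\rho$ and $\varepsilon$. A *query* $(i,x)$ returns $P_ix$ and nothing else. All other computation is exact and free. The goal is a point whose *residual* $\max_i\|x-P_ix\|$ is at most $\varepsilon$. Let $Q$ be the least number of queries with which a randomized algorithm succeeds on every instance with probability at least $1/2$.

If the gradients were available, the dimension would play no role. Take $h=\kappa\|x\|^2/2$ and $x^0=0$, and always select a set with residual above $\varepsilon$. By inequality (13) of [5], the MSGP then stops within $\kappa\rho^2/\varepsilon^2$ steps. Bregman's method has the same bound when the $f_i$ are unknown but equal.

For distances that are both different and unknown, we prove the following. Put
$$\lambda=\frac{\kappa+1}{2\sqrt\kappa},\qquad \varepsilon_*=\rho\,\frac{\kappa-1}{2\sqrt\kappa}.$$

- If $I\ge2$, $J\ge3$ and $\varepsilon\le\rho/(5\sqrt J)$, then $Q$ equals $\lambda^{J-1}$ up to a polynomial factor (Theorems 4.1 and 5.1). Thus no amount of memory, extrapolation or randomization can replace the gradients, however close to one the fixed number $\kappa>1$ may be.
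- For $I\ge2$, the number $Q$ stays bounded as $J\to\infty$ if $\varepsilon>\varepsilon_*$, and grows exponentially if $\varepsilon<\varepsilon_*$ (Theorems 3.1 and 4.1).
- If the Hessians of the $f_i$ obey a known Lipschitz bound, polynomially many queries suffice (Theorem 6.1). Only local bounds are needed, so the result covers entropy distances with unknown weights on compact parts of the open orthant.

We know of no earlier query bounds for this problem. Multidistance methods, from [6] to the recent [7], work with specified functions. Nguyen [14] composes projections with varying distances, but requires each distance to dominate the next up to a summable relative error. Oblique projections onto hyperplanes are analysed in [11] under conditions on the mismatch.

The closest complexity results concern membership tests, which projections provide. If a ball inside each set is given, polynomially many tests suffice [8, 9]. Without such a ball, a small body can be hidden from the tests. A projection always returns a point of the set, so that argument does not apply here, and Lemma 4.1 replaces it.

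We borrow Agmon's relaxation argument [1], the resisting oracles of Nemirovski and Yudin [12], random coverings of the sphere [15], and the rounding of a convex body by growing a determinant [8, 10].

Section 2 collects preliminaries, and Section 3 treats accuracies above the threshold. Section 4 proves the lower bounds. Section 5 gives the matching algorithm, and Section 6 specializes it to smooth distances.

## 2. PROJECTIONS AND ANGLES

Define $\theta\in[0,\pi/2)$ by $\sin\theta=(\kappa-1)/(\kappa+1)$. This is the angle of the Kantorovich inequality. We have $\lambda=1/\cos\theta\le\sqrt\kappa$ and $\varepsilon_*=\rho\tan\theta$. Closed Euclidean unit balls are denoted by $B$.

Let $K$ be closed and convex. A vector $n$ is a *normal* to $K$ at $p\in K$ if $\langle n,c-p\rangle\le0$ for all $c\in K$. If $f$ is Legendre and $K$ meets $\operatorname{int}\operatorname{dom}f$, then $p=P_K^fx$ is the unique point of $K\cap\operatorname{int}\operatorname{dom}f$ at which $\nabla f(x)-\nabla f(p)$ is a normal [2].

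Call an answer $p\in K$ to the query $x$ *admissible* if either $p=x$, or $K$ has a unit normal $\nu$ at $p$ with
$$\langle\nu,x-p\rangle\ge\|x-p\|\cos\theta .$$

**R1:** If $f\in\mathcal F_\kappa$, then $P_K^fx$ is admissible.

**Proof:** Put $d=x-p$ and $n=\nabla f(x)-\nabla f(p)$. By Theorem 2.1.12 of [13],
$$(\kappa+1)\langle n,d\rangle\ge\kappa\|d\|^2+\|n\|^2\ge2\sqrt\kappa\,\|n\|\|d\|.\qquad∎$$

**R2:** An admissible answer satisfies $\|x-p\|\le\lambda\operatorname{dist}(x,K)$.

**Proof:** For $c\in K$ we have $\|x-c\|\ge\langle\nu,x-c\rangle\ge\langle\nu,x-p\rangle$. ∎

By R2, accuracy in the residual and accuracy in the distance to the sets differ by at most the factor $\lambda$.

**R3:** For $d\ge2$, a cap of angular radius $\psi\le\pi/2$ on the unit sphere of $R^d$ has normalized measure between $\frac1{2d}\sin^{d-1}\psi$ and $\frac12\sin^{d-1}\psi$.

**Proof:** The cap projects onto a $(d-1)$-dimensional ball of radius $\sin\psi$. Also, the volume of the unit ball of $R^d$ is at most twice that of $R^{d-1}$. These facts give the lower bound. For the upper bound, substitute $\sin t=\sin\psi\sin t'$ in $\int_0^\psi\sin^{d-2}t\,dt$ and use $\cos t'\le\cos t$. ∎

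**R4:** There is a polynomial $q$, increasing in both arguments, with the following property. Let $L\ge2$. Let $Z\subset R^m$ be compact and convex with $B\subseteq Z\subseteq LB$, and let $g$ be a known convex function with Lipschitz constant at most $L$. Suppose that a test accepts every point of $Z$ and rejects every point outside $(1+\eta)Z$, where $\eta\le2^{-q(m,\log L)}$. Then a deterministic algorithm finds, with at most $q(m,\log L)$ tests, a point $\xi\in Z$ with $g(\xi)\le\min_Zg+1/L$.

This is the Yudin-Nemirovski theorem on minimization over a centered convex body given by a weak membership oracle ([8], Theorem 4.3.13). That algorithm is oracle-polynomial, so it only requests tolerances of polynomial bit length. Its output lies within a prescribed distance $t$ of $Z$, and division by $1+t$ moves the output into $Z$.

## 3. ACCURACIES ABOVE THE THRESHOLD

**Algorithm 3.1** *Let $\varepsilon>\varepsilon_*$, $\gamma=\varepsilon-\varepsilon_*$ and $x^0=0$. If the residual of $x^k$ is at most $\varepsilon$, stop. Otherwise choose $i$ with $\|x^k-P_ix^k\|>\varepsilon$ and let*
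$$x^{k+1}=x^k-\gamma\,\frac{x^k-P_ix^k}{\|x^k-P_ix^k\|}.$$

**Theorem 3.1** *Algorithm 3.1 stops within $\rho^2/\gamma^2$ steps. Hence $Q\le I(1+\rho^2/\gamma^2)$ whenever $\varepsilon>\varepsilon_*$.*

**Proof:** Fix $c\in C$ with $\|c\|\le\rho$. Suppose inductively that $x=x^k$ satisfies $\|x-c\|\le\rho$. Put $p=P_ix$ and $e=(x-p)/\|x-p\|$.

By R1 there is a normal $\nu=e\cos\theta'+e'\sin\theta'$ at $p$, where $0\le\theta'\le\theta$ and $e'$ is a unit vector orthogonal to $e$. Dividing $\langle\nu,c-p\rangle\le0$ by $\cos\theta'$ gives
$$\langle e,x-c\rangle\ge\|x-p\|-\|x-c\|\tan\theta\ge\gamma .$$
Therefore $\|x^{k+1}-c\|^2\le\|x^k-c\|^2-\gamma^2$. ∎

## 4. LOWER BOUNDS

Throughout this section $I\ge2$ and $J\ge3$. Only two sets are used, and the others are taken to be $R^J$.

**A preliminary result:**

The following function conceals a segment from every query that is not nearly aligned with it.

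**Lemma 4.1** *Let $v\in R^J$ and let $\omega$ be a unit vector. Let $\Gamma$ be the cone of vectors that make an angle of at most $\psi=\pi/4-\theta/2$ with $\omega$, and put*
$$f(x)=\tfrac12\|x-v\|^2+\tfrac{\kappa-1}2\operatorname{dist}^2(x-v,\Gamma).$$
*Then $f\in\mathcal F_\kappa$ and $\nabla f(v)=0$. If $\langle x-v,\omega\rangle\le\|x-v\|\sin\theta$, then*
$$\langle\nabla f(x),\omega\rangle\le\langle x-v,\omega\rangle-\|x-v\|\sin\theta\le0,\tag{1}$$
*and the Bregman projection of $x$ onto any segment $[v,v+t\omega]$, $t\ge0$, is $v$.*

**Proof:** Half the squared distance to a convex set is convex and has a $1$-Lipschitz gradient. So $f\in\mathcal F_\kappa$. With $y=x-v$ and $\pi_\Gamma$ the orthogonal projection onto $\Gamma$, we have
$$\nabla f(x)=y+(\kappa-1)(y-\pi_\Gamma y).$$

By homogeneity we may take $\|y\|=1$. The angle $\chi$ between $y$ and $\omega$ is at least $\pi/2-\theta=2\psi$. If $\chi\le\psi+\pi/2$, then
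$$\langle y-\pi_\Gamma y,\omega\rangle=-\sin(\chi-\psi)\sin\psi\le-\sin^2\psi .$$
Otherwise $\pi_\Gamma y=0$, and the same inner product is $\cos\chi\le-\sin\psi\le-\sin^2\psi$.

Now $\sin^2\psi=(1-\sin\theta)/2=1/(\kappa+1)$, so $(\kappa-1)\sin^2\psi=\sin\theta$. This proves (1). It follows that $\nabla f(x)-\nabla f(v)$ is a normal to the segment at $v$. ∎

**The exponential lower bound:**

**Theorem 4.1** *(a) If $\varepsilon\le\rho/(5\sqrt J)$, then $Q\ge\lambda^{J-1}/8$.*

*(b) If $\varepsilon<\varepsilon_*$, then*
$$Q\ge\Big(\frac{\rho^2+\varepsilon_*^2}{\rho^2+\varepsilon^2}\Big)^{(J-2)/2}-2 .$$

**Proof:** We choose the common point $c$ at random. The hidden sets are segments $[v,c]$ with fixed $v$, each carrying the function of Lemma 4.1 for $\omega=(c-v)/\|c-v\|$. Call a query $x$ to such a set *revealing* if $\langle x-v,\omega\rangle>\|x-v\|\sin\theta$. Every other query is answered by $v$.

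Fix the random bits of an algorithm that makes at most $k$ queries. Consider its *null run*, in which every query to a hidden set is answered by the corresponding $v$. The null run does not depend on $c$. It agrees with the true run unless one of its queries is revealing. We regard the output as one further query to each hidden set.

(a) Let $e$ be a unit vector and $a=\rho/(2\sqrt J)$. Take $C_2=\{x:\langle e,x\rangle\ge a\}$, with the Euclidean distance; this set may be disclosed to the algorithm. Take $C_1=[0,c]$, with $c$ uniform on the part of the sphere $\|c\|=\rho$ that lies in $C_2$.

A coordinate of a uniform unit vector has density at most $\sqrt J/2$. So this part has at least a quarter of the measure of the sphere. By R3, a fixed query is revealing with probability at most $2\lambda^{1-J}$.

If $P_1x=0$, the residual of $x$ is at least $\max\{\|x\|,a-\|x\|\}\ge a/2>\varepsilon$. Thus the probability of success is at most $2(k+1)\lambda^{1-J}$, which gives $Q+1\ge\lambda^{J-1}/4$. Instances whose sets are singletons show that $Q\ge1$, and (a) follows.

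(b) Choose $a\in(\varepsilon,\varepsilon_*)$ and put $\tan\alpha=a/\rho$, so that $\alpha<\theta$. Let $u$ be uniform on the unit sphere of $e^\perp$, and let $c=\rho u$. The two sets are $[\pm ae,c]$, with directions $\omega=u\cos\alpha\mp e\sin\alpha$.

Write $x-v=y'+y_0e$ with $y'\perp e$. Let $t$ be the positive part of $\langle u,y'\rangle/\|y'\|$, with $t=0$ if $y'=0$. By the Cauchy-Schwarz inequality,
$$\langle x-v,\omega\rangle\le\|x-v\|\,(t^2\cos^2\alpha+\sin^2\alpha)^{1/2}.$$
A revealing query must therefore have $t>0$ and $1-t^2<\cos^2\theta/\cos^2\alpha$. By R3, applied in $e^\perp$, this has probability at most $\frac12(\lambda\cos\alpha)^{2-J}$.

If the two projections of the output are $\pm ae$, its residual is at least $a>\varepsilon$. Hence $Q+2\ge(\lambda\cos\alpha)^{J-2}$. Finally, $(\lambda\cos\alpha)^2=(\rho^2+\varepsilon_*^2)/(\rho^2+a^2)$, and we let $a$ decrease to $\varepsilon$. ∎

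**Interior points and infinitely differentiable functions:**

The construction is stable. Fix a small $\gamma>0$, and now call a query revealing if $\langle x-v,\omega\rangle>\|x-v\|(\sin\theta-2\gamma)$. Replace the segment by the convex hull of $v$ and the ball of radius $\gamma\|c-v\|/\kappa$ about $c$. Replace $f$ by its mollification at scale $\sigma$. This stays in $\mathcal F_\kappa$ and changes the gradient by at most $\kappa\sigma$.

By (1), a query that is not revealing is still answered by $v$, provided that $x=v$ or $\|x-v\|\ge4\kappa\sigma/\gamma$. For a given algorithm, all queries of the null run meet this condition with probability tending to one as $\sigma\to0$.

So for every $\lambda'<\lambda$, growth of order $\lambda'^{\,J}$ persists in (a) for $C^\infty$ functions and intersections with nonempty interior. The scale $\sigma$ depends on the algorithm.

**Quadratic distances:**

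The threshold $\varepsilon_*$ is sharp for dimension-free deterministic methods even on the simplest instances.

**Proposition 4.1** *If $\varepsilon<\varepsilon_*$, a deterministic algorithm needs at least $J-2$ queries, even for two half-spaces and quadratic functions in $\mathcal F_\kappa$.*

**Proof:** For orthonormal $e$ and $u$, put $n_\pm=\pm e\cos\theta+u\sin\theta$ and $C_\pm=\{x:\langle n_\pm,x\rangle\ge\rho\sin\theta\}$. Both sets contain $\rho u$.

The matrix $\operatorname{diag}(1,\kappa)$ turns the vector $(\sqrt\kappa,1)$ through the angle $\theta$. So there are symmetric matrices $F_\pm$, with spectra in $[1,\kappa]$, that map $\pm e$ to positive multiples of $n_\pm$. For $f_\pm(x)=\frac12x^TF_\pm x$ and $x\perp u$, the projections are
$$x\pm e\max\{0,\varepsilon_*\mp\langle e,x\rangle\}.$$
They do not depend on $u$, and the residual of $x$ is at least $\varepsilon_*$.

Run the algorithm with these answers. If it makes at most $J-3$ queries, we can choose $u$ orthogonal to $e$, to all the queries and to the output. The algorithm then fails. ∎

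## 5. THE PROBING ALGORITHM

The algorithm grows an ellipsoid inside each set. It finds new directions by short probes from the center, and it enlarges the ellipsoid in the known directions by membership tests.

A set may be arbitrarily thin, so we never try to find its affine hull. Instead we cut the semi-axes of the ellipsoid at a large gap and work with the long ones.

**Assumptions and notation:**

We use a local setting, which will also serve in Section 6. A compact convex set $U$ is given. It contains a point $c^*$ of $C$ and, for each $i$, a known point of $C_i$. Put $U_t=U+tB$. A number $r>0$ is given, and lengths are scaled so that $\operatorname{diam}U_r\le1$. All queries will lie in $U_r$. We assume:

**H:** Every answer for the set $C_i$ lies in $C_i$. It is admissible whenever the query is within distance $r/(2\sqrt\kappa)$ of $C_i$.

Let $\Lambda\ge\max\{2\sqrt\kappa/r,\,1/\varepsilon\}$. Since $r\le1/2$, we have $\Lambda\ge4\lambda$. Let $K$ denote any one of the $C_i$. For a subspace $V$, let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. Probes are made in the situation
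$$v\in U_{r/4},\qquad v+(V\cap wB)\subseteq K,\qquad w\le1,\qquad 0<s\le w/\Lambda .\tag{2}$$

A *probing rule* assigns to each subspace $V$ a finite set $G(V)$ of unit vectors in $V^\perp$, with the following property. Suppose that (2) holds and that $v+su\in K$ for some unit vector $u\perp V$. Then for some $g\in G(V)$ the answer $p$ to the query $v+sg$ satisfies
$$\|\Pi^\perp(p-v)\|\ge s/\Lambda .$$

**Preliminary results:**

**Lemma 5.1** *Assume (2). Let $g$ be a unit vector, let $p$ be the answer to $v+sg$, and put $\delta=\|\Pi^\perp(p-v)\|$. Then $\|p-v\|\le2\lambda s$, and every normal $n$ to $K$ at $p$ satisfies*
$$\|\Pi n\|\le\frac{2\lambda s}{w}\|n\|,\qquad 0\le\langle n,p-v\rangle\le\Big(\frac{4\lambda^2s^2}{w}+\delta\Big)\|n\| .$$

**Proof:** The bound on $\|p-v\|$ follows from H and R2. Testing the normal against the ball in (2) gives $0\le w\|\Pi n\|\le\langle n,p-v\rangle\le2\lambda s\|n\|$. For the last inequality, split $p-v$ into its components in $V$ and $V^\perp$. ∎

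**Lemma 5.2** *If $J\ge2$ and $\Lambda\ge16J\lambda^3$, there is a probing rule with $|G(V)|=O(J^2\log(J\lambda)\,\lambda^{J-1})$.*

**Proof:** Define acute angles by
$$\sin\psi_0=\Big(1-\frac1{2J}\Big)\frac1\lambda,\qquad\sin\psi_1=\Big(1-\frac1J\Big)\frac1\lambda .$$
Then $\psi_0-\psi_1\ge1/(2J\lambda)$. We choose $G(V)$ so that every unit vector of $V^\perp$ is within angle $\psi_0$ of one of its members.

This is trivial if $\dim V^\perp\le1$. Otherwise take a net of angular mesh $1/(2J\lambda)$ on the unit sphere of $V^\perp$, with $(O(J\lambda))^J$ points. By R3, a random cap of radius $\psi_1$ contains a given net point with probability at least $\lambda^{1-J}/(6J)$. By the union bound, the stated number of random caps covers the net with positive probability. Their centers form $G(V)$.

Now let $v+su\in K$. Choose $g\in G(V)$ with $t=\langle g,u\rangle\ge0$ and $\|g-tu\|\le\sin\psi_0$. Let $p$ be the answer to $x=v+sg$. If $p=x$, then $\delta=s$ and we are done.

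Otherwise let $\nu$ be the unit normal provided by admissibility. Since $\|x-p\|\ge s-\delta$ and $\langle\nu,p-v\rangle\ge0$,
$$\langle\nu,g\rangle\ge\frac{\langle\nu,x-p\rangle}{s}\ge\frac1\lambda-\frac\delta s .$$
Since $v+su\in K$, Lemma 5.1 gives $\langle\nu,u\rangle\le4\lambda^2s/w+\delta/s$. Therefore
$$\langle\nu,g\rangle\le t\langle\nu,u\rangle+\|g-tu\|\le\frac{4\lambda^2s}{w}+\frac\delta s+\frac1\lambda-\frac1{2J\lambda}.$$
We have $4\lambda^2s/w\le1/(4J\lambda)$. Comparing the two bounds gives $\delta\ge s/(8J\lambda)\ge s/\Lambda$. ∎

**The algorithm:**

For a positive integer $b$ put
$$\beta=2^{-b},\qquad N=8J^2b,\qquad A=20NJ,\qquad L=AI\Lambda^2 .$$
With $q=q(IJ,\log L)$ as in R4, choose $b$ so that
$$L\sqrt\beta\le\min\{2^{-q},\,1/L\}.\tag{3}$$
Since $\log L$ grows only logarithmically with $b$, we can take $b$ polynomial in $I$, $J$ and $\log\Lambda$.

**Algorithm 5.1** *For each set $K=C_i$, with known point $a\in K\cap U$, keep a list $y_1,\dots,y_t$ of answers, initially empty. Repeat the following round.*

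*Step 1. Let $Y$ be the matrix with columns $(y_j-a)/(8N)$, and let $v$ be $a$ plus the sum of these columns. Choose $w\in\{\beta,\beta^2,\dots,\beta^{J+1}\}$ so that no singular value of $Y$ lies in $(\beta w,w]$. Let $T$ be the $J$ by $m$ matrix whose columns are the left singular vectors with singular value above $w$, each multiplied by its singular value. Let $V$ be the range of $T$. Put $s=\sqrt\beta\,w$ and $\tau=(1+A)s$.*

*Step 2. Query $v+sg$ for all $g\in G(V)$. If an answer $y$ has $\|\Pi^\perp(y-v)\|\ge s/\Lambda$, append it to the list and begin a new round.*

*Step 3. Use R4 to maximize each of the functions $\pm\xi_1,\dots,\pm\xi_m$ over*
$$Z=\{\xi\in R^m:\ \|\xi\|\le A,\ \ v+T\xi\in U_{r/2},\ \ T\xi\in\Pi(K-v)\}.$$
*The test checks the first two constraints directly. It then accepts $\xi$ if the answer to $v+T\xi$ is within $\lambda\tau$ of that point. If one of the resulting points $\xi$ has a coordinate of modulus at least $18N$, append the answer to $v+T\xi$ and begin a new round. Otherwise record $(v_i,T_i,Z_i)=(v,T,Z)$ and pass to the next set.*

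*When all sets are done, use R4 to minimize*
$$\max_i\|(v_i+T_i\xi^i)-(v_1+T_1\xi^1)\|$$
*over $(\xi^1,\dots,\xi^I)\in Z_1\times\dots\times Z_I$. Return $v_1+T_1\xi^1$.*

The number $w$ exists because there are $J+1$ disjoint intervals and at most $J$ singular values.

**The complexity theorem:**

**Proposition 5.1** *Assume H, and suppose that a probing rule with $|G(V)|\le n_0$ is given. Then Algorithm 5.1 returns a point of residual at most $\varepsilon$ after at most $IN(n_0+2Jq+1)+Iq$ queries.*

**Proof:** Put $\eta=\lambda\tau/w$. Since $\lambda(1+A)\le L$, condition (3) gives
$$\eta\le2^{-q},\qquad\lambda\tau\le\eta\le1/L,\qquad s\le w/\Lambda,\qquad s/\Lambda\ge17N\beta w .\tag{4}$$
Note also that $4/L\le1/\Lambda\le r/(2\sqrt\kappa)$. We show by induction on the rounds that $t<N$ and that every $y_j$ lies in $K\cap U_r$.

*The inner ellipsoid.* If $\|\zeta\|\le1$, then
$$v+Y\zeta=a+\sum_j\frac{1+\zeta_j}{8N}\,(y_j-a).$$
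This is a convex combination that gives $a$ a weight of at least $3/4$. Hence
$$v+TB\subseteq v+YB\subseteq K\cap U_{r/4}.$$
In particular (2) holds. We also have $\|Y\|\le1/8$. The pseudoinverse $T^+$ satisfies $\|T^+\|\le1/w$ and $\|T^+Y\|\le1$, and the choice of $w$ gives $\|\Pi^\perp Y\|\le\beta w$.

*Thinness.* Suppose that Step 2 appends nothing. By the probing property and convexity, $K$ contains no point $v+z$ with $z\perp V$ and $\|z\|\ge s$.

Let $c\in K$ satisfy $\Pi(c-v)=T\xi$ with $\|\xi\|\le A$. The point $v-T\xi/A$ lies in $K$, and therefore so does
$$\frac{c+A(v-T\xi/A)}{1+A}=v+\frac{\Pi^\perp(c-v)}{1+A}.$$
Consequently
$$\|c-(v+T\xi)\|=\|\Pi^\perp(c-v)\|\le\tau .\tag{5}$$
The points $c$ under consideration thus form a compact set. So $Z$ is compact and convex, and $B\subseteq Z\subseteq AB$.

*The test.* If $\xi\in Z$, then (5), H and R2 show that $\xi$ is accepted.

Conversely, suppose that $\xi$ is accepted, with answer $p$. Then $\xi'=T^+(p-v)$ satisfies $T\xi'\in\Pi(K-v)$ and $\|\xi-\xi'\|\le\eta$. The point $\xi/(1+\eta)$ is a convex combination of $\xi'$ and $(\xi-\xi')/\eta\in B$. It therefore satisfies the third constraint of $Z$. It also satisfies the first two, because $0$ and $\xi$ do. Thus $\xi\in(1+\eta)Z$, and R4 applies.

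*The number of rounds.* An appended point $y$ lies in $K\cap U_r$, by Lemma 5.1 in Step 2 and by (5) and R2 in Step 3. By (4), in these two cases respectively,
$$\|\Pi^\perp(y-v)\|\ge17N\beta w\qquad\text{or}\qquad\|T^+(y-v)\|\ge18N-\eta\ge17N .$$
The new column is $\hat y=(y-v+Y\mathbf 1)/(8N)$, where $\mathbf 1$ is the vector of $t$ ones. Since $\|\mathbf 1\|\le N$, it follows that
$$\|\Pi^\perp\hat y\|\ge2\beta w\qquad\text{or}\qquad\|T^+\hat y\|\ge2 .$$

Consider $W=YY^T+\beta^{2J+4}\,\mathrm{Id}$. This matrix leaves $V$ and $V^\perp$ invariant. Because $\beta w\ge\beta^{J+2}$, it is at most $2(\beta w)^2\,\mathrm{Id}$ on $V^\perp$ and at most $2TT^T$ on $V$. In either case $\hat y^TW^{-1}\hat y\ge2$, so appending $y$ more than doubles $\det W$.

The determinant starts at $\beta^{(2J+4)J}\ge2^{-6J^2b}$. It never exceeds one, since $\|Y\|\le1/8$. Hence $t\le6J^2b<N$, which completes the induction.

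*The last round.* When $(v,T,Z)$ is recorded, all coordinates of points of $Z$ have modulus at most $19N$. So $\|\xi\|<A$ on $Z$.

Write $\Pi(c^*-v)=T\xi^*$, and let $\mu$ be the largest number in $(0,1]$ with $\mu\|\xi^*\|\le A$. The point $v+\mu(c^*-v)$ lies in $K\cap U_{r/4}$. By (5) it is within $\tau$ of $v+\mu T\xi^*$, and so $\mu\xi^*\in Z$. Then $\mu\|\xi^*\|<A$, which forces $\mu=1$. Thus
$$\xi^*\in Z,\qquad\|v+T\xi^*-c^*\|\le\tau\le1/L .$$

*The final minimization.* The product of the $Z_i$ lies between $B$ and $LB$. The individual tests combine into a test for the product, at a cost of at most $I$ queries. The objective has Lipschitz constant at most $2$, and by the last paragraph its minimum is at most $2/L$. So R4 attains a value of at most $3/L$.

By (5), the returned point is within $4/L$ of every $C_i$. By H and R2, its residual is at most $4\lambda/L\le\varepsilon$. Each round uses at most $n_0+2Jq+1$ queries, and the final minimization uses at most $Iq$. ∎

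**Theorem 5.1** *Let $J\ge2$ and $\varepsilon\le\rho$. A deterministic algorithm finds a point of residual at most $\varepsilon$, on every instance, with at most*
$$\lambda^{J-1}\operatorname{poly}\big(I,J,\log(2\kappa\rho/\varepsilon)\big)$$
*queries. The bound requires only that all answers be admissible, so the functions $f_i\in\mathcal F_\kappa$ may change from one query to the next.*

**Proof:** Query each set at the origin. By R2 the answers lie in $U=\lambda\rho B$, which also contains a point of $C$. Take $r=\lambda\rho$ and rescale lengths by $4\lambda\rho$. Condition H holds by R1. Now apply Lemma 5.2 and Proposition 5.1, with $\Lambda$ polynomial in $J$, $\kappa$ and $\rho/\varepsilon$. ∎

Together with Theorem 4.1(a), this determines $Q$ up to a polynomial factor. For example, take two sets and $\varepsilon=\rho/J$. Since $\lambda=\cosh(\frac12\log\kappa)$, the number $Q$ is polynomial in $J$ if and only if $\kappa-1=O(\sqrt{\log J/J})$.

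## 6. SMOOTH DISTANCES

The only exponential part of Algorithm 5.1 is the probing rule. When $f_i$ is nearly quadratic at small scales, a basis and its negative are enough.

**Assumptions:**

Let $U$ be a known compact convex set that contains a point of $C$ and a known point of each $C_i$. Let $r>0$ and $d=\operatorname{diam}U_r$. Each $f_i$ is a Legendre function with $U_{2r}\subset\operatorname{int}\operatorname{dom}f_i$. On $U_{2r}$ it is twice differentiable and satisfies
$$\mathrm{Id}\preceq\nabla^2f_i\preceq\kappa\,\mathrm{Id},\qquad\|\nabla^2f_i(x)-\nabla^2f_i(z)\|\le M\|x-z\| .$$
The numbers $r$, $\kappa$ and $M$ are known. The functions $f_i$ are not.

**Theorem 6.1** *Under these assumptions, and for $\varepsilon\le d$, a deterministic algorithm finds a point of residual at most $\varepsilon$ with a number of queries polynomial in*
$$I,\qquad J\qquad\text{and}\qquad\log\frac{\kappa(2+Md)\,d^2}{r\varepsilon}.$$

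**Proof:** Rescale so that $d=1$, which replaces $M$ by $Md$. Write $K=C_i$ and $f=f_i$.

We first check H. Let $x\in U_r$ be within $r/(2\sqrt\kappa)$ of $K$, and let $p=P_K^fx$. Comparison with the nearest point of $K$ gives $D_f(p,x)\le r^2/8$. The convex function $D_f(\cdot,x)$ vanishes at $x$ and is at least $r^2/2$ on the sphere of radius $r$ about $x$. So $\|p-x\|<r$.

It follows that $\nabla f(x)-\nabla f(p)=\bar F(x-p)$, where $\bar F$ is an average of Hessians and has spectrum in $[1,\kappa]$. By R1, applied to the quadratic function with matrix $\bar F$, the answer is admissible.

Next suppose that $\Lambda\ge6(2+M)\kappa^{5/2}\sqrt J$. Let $G(V)$ consist of an orthonormal basis of $V^\perp$ and its negative. We show that this is a probing rule.

Assume (2), and let $v+su\in K$ for a unit vector $u\perp V$. Put $F=\nabla^2f(v)$. Subtract from $u$ its projection onto $V$ in the inner product defined by $F$, and call the result $u'$. Then $Fu'\perp V$, and
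$$\|u'\|\le\sqrt\kappa,\qquad\|u'-u\|\le\sqrt\kappa,\qquad\|Fu'\|\le\kappa .$$
Moreover, $\langle Fu',u\rangle=\langle Fu',u'\rangle\ge\|u'\|^2\ge1$. So some $g\in G(V)$ has $\langle Fu',g\rangle\ge1/\sqrt J$.

Let $p$ be the answer to $x=v+sg$. Put $\delta=\|\Pi^\perp(p-v)\|$ and $n=\nabla f(x)-\nabla f(p)$. Then $n$ is a normal at $p$, and $\|n\|\le\kappa\lambda s$. Taylor's formula at $v$ and the bound $\|p-v\|\le2\lambda s$ give
$$\|n-F(sg-(p-v))\|\le3M\lambda^2s^2 .$$
Since $Fu'\perp V$, we obtain
$$\langle n,u'\rangle\ge\frac s{\sqrt J}-\kappa\delta-3\sqrt\kappa\,M\lambda^2s^2 .$$

On the other hand, $s\langle n,u\rangle\le\langle n,p-v\rangle$ and $u'-u\in V$. Lemma 5.1 therefore gives
$$\langle n,u'\rangle\le\kappa\lambda\Big(\frac{4\lambda^2s^2}w+\delta\Big)+\frac{2\kappa^{3/2}\lambda^2s^2}w .$$
Using $\lambda\le\sqrt\kappa$ and $w\le1$, we conclude that
$$\frac s{\sqrt J}\le2\kappa^{3/2}\delta+3(2+M)\kappa^{5/2}\,\frac{s^2}w .$$
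The last term is at most $s/(2\sqrt J)$. Hence $\delta\ge s/(4\kappa^{3/2}\sqrt J)\ge s/\Lambda$.

Proposition 5.1, with $n_0=2J$, completes the proof. ∎

**Two examples:**

Suppose that the $f_i$ belong to $\mathcal F_\kappa$ and have $M$-Lipschitz Hessians on all of $R^J$. Then $U$ can be chosen as in Theorem 5.1. In particular, projections with respect to unknown inner products of condition number at most $\kappa$ solve the CFP in $\operatorname{poly}(I,J,\log(2\kappa\rho/\varepsilon))$ queries. By Proposition 4.1, a deterministic bound must depend on $J$ when $\varepsilon<\varepsilon_*$.

Suppose instead that $f_i(x)=\sum_jt_{ij}(x_j\log x_j-x_j)$, with unknown weights $t_{ij}$ in a known compact interval of positive numbers. Weighted entropies of this kind occur in the EMML algorithm. Assume that $C$ meets a known compact box in the open orthant. One query to each set returns a positive point, and we enlarge the box to contain these points. After the $f_i$ are multiplied by a constant, which does not change the projections, Theorem 6.1 applies on the enlarged box.

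## SUMMARY

We have asked what can be done with projections onto convex sets when each set has its own Bregman distance and these distances are unknown.

For functions in $\mathcal F_\kappa$, any residual above $\rho(\kappa-1)/(2\sqrt\kappa)$ can be reached at a cost independent of the dimension. With two or more sets, any smaller residual costs exponentially many projections. For $J\ge3$ and $\varepsilon\le\rho/(5\sqrt J)$, the cost is $((\kappa+1)/(2\sqrt\kappa))^{J-1}$ up to a polynomial factor. On this class, the gradients used by the MSGP are therefore worth an exponential factor. A known Lipschitz bound on the Hessians removes that factor, while infinite differentiability alone does not.

All our bounds count queries in exact arithmetic, and we have not optimized the polynomials. We have not determined the exact exponential rate when $\varepsilon/\rho$ is fixed and $\varepsilon<\varepsilon_*$. In that range Theorems 4.1(b) and 5.1 give different bases, which agree in the limit $\varepsilon/\rho\to0$. Problems whose solutions all lie on the boundary of $\operatorname{dom}f_i$ are not covered.

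## REFERENCES

1. S. Agmon, The relaxation method for linear inequalities, *Canadian J. of Mathematics* **6** (1954) 382–392.
2. H. H. Bauschke and J. M. Borwein, Legendre functions and the method of random Bregman projections, *J. of Convex Analysis* **4** (1997) 27–67.
3. L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Computational Mathematics and Mathematical Physics* **7** (1967) 200–217.
4. C. L. Byrne, Iterative projection onto convex sets using multiple Bregman distances, *Inverse Problems* **15** (1999) 1295–1313.
5. C. L. Byrne, Bregman-Legendre multidistance projection algorithms for convex feasibility and optimization, *in* D. Butnariu, Y. Censor and S. Reich (Editors), *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications* (Elsevier, Amsterdam, 2001).
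6. Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numerical Algorithms* **8** (1994) 221–239.
7. S. Dey, A. Gibali and S. Reich, A unified Bregman projection framework for solving multi-split multiple-set implicit convex feasibility problems, arXiv:2611.28431 (2026).
8. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).
9. Y. T. Lee, A. Sidford and S. S. Vempala, Efficient convex optimization with membership oracles, *Proceedings of the 31st Conference on Learning Theory* (2018).
10. H. W. Lenstra, Jr., Integer programming with a fixed number of variables, *Mathematics of Operations Research* **8** (1983) 538–548.
11. D. A. Lorenz, S. Rose and F. Schöpfer, The randomized Kaczmarz method with mismatched adjoint, *BIT Numerical Mathematics* **58** (2018) 1079–1098.
12. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).
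13. Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).
14. Q. V. Nguyen, Variable quasi-Bregman monotone sequences, arXiv:1505.04460 (2015).
15. C. A. Rogers, Covering a sphere with spheres, *Mathematika* **10** (1963) 157–164.
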